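# A SHORT CONVERGENCE PROOF FOR THE MODIFIED PROJECTED CONJUGATE GRADIENT METHOD FOR THE LOGIT-BASED STOCHASTIC USER EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhang and Xiu showed that their modified projected conjugate gradient (mPCG) method converges to the unique minimizer of a convex model of the logit-based stochastic user equilibrium (SUE) with fixed demands, finite path sets and Bureau of Public Roads travel times. In this paper, we give a short self-contained proof under the same assumptions. Near a nonoptimal point, one fixed stepsize along the negative gradient passes the Armijo test. This observation replaces the convergence theory of gradient projection, and a single limit argument then covers both kinds of steps. We also recover the relations between the convex model, the nonconvex model and the SUE.

**Key words:** *stochastic user equilibrium; convex model; projected conjugate gradient method; Armijo line search*

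**Mathematics Subject Classification:** *65K05; 90B15; 90C25*

## 1 Introduction

Traffic equilibrium models predict how travel demand spreads over a congested network. In the user equilibrium of Wardrop (1952) [12], every traveler takes a cheapest path. Daganzo and Sheffi (1977) [6] allowed random errors in the perceived costs, which leads to the stochastic user equilibrium (SUE). Independent, identically distributed Gumbel errors give the logit-based SUE.

Several optimization models describe this equilibrium. Fisk (1980) [7] gave a convex model in the path flows. The classic model in the link flows, presented by Sheffi (1985) [11], need not be convex. The use of link travel times as variables goes back to Daganzo (1982) [5]. Among recent algorithmic works, Bagchi and Boyles (2026) [1] studied averaging and Newton methods in the path flows, and Yao and Zhang (2026) [13] studied a safeguarded method in the link costs for a Markovian model.

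Zhang, Zhang and Xiu (2019) [15] proposed the modified projected conjugate gradient (mPCG) method for the convex model in the link travel times. Their main result [15, Theorem 4.2] is that the iterates converge to the unique minimizer. Their proof, the only one we know, has two cases. If infinitely many projected gradient steps occur, it appeals to two theorems of Calamai and Moré (1987) [3]. Otherwise it uses a descent inequality of Chen and Zhou (2010) [4]. The familiar shortcut through a Lipschitz constant does not apply directly, because the gradient is in general not Lipschitz at the boundary, where the minimizer may lie.

In this paper, we prove the same theorem from elementary calculus and compactness. The negative gradient is a feasible direction at every feasible point. Hence, at a nonoptimal point, some stepsize passes the Armijo test strictly, and by continuity it passes the test nearby. It follows that near this point the objective drops by a fixed amount in every step, except possibly in a conjugate gradient step that is cut by the projection. The algorithm never takes two such exceptional steps in a row, and convergence follows.

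The theorem is that of [15], and our contribution is the simpler proof. Excluding a limit point by a locally uniform decrease is the principle of Polak (1968) [9], and its use for unconstrained Armijo steps is classical [10]. Relying on infinitely many good steps while the others do no harm is the spacer step idea; see Zangwill (1969) [14]. The Armijo rule along the projection arc, and its coordinatewise analysis, are due to Bertsekas (1976) [2]. From [15] we keep the argument that the objective values do not increase, and the sign of the gradient on the boundary, which is used there at the minimizer. All the facts we need from these works are proved below.

Section 2 fixes the model. Section 3 establishes three properties of the convex objective and relates its minimizer to the SUE. Section 4 states the mPCG method and proves its convergence. For numerical results we refer to [15].

## 2 SUE Model Formulation

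Let $\mathcal A$ and $\mathcal W$ be the finite sets of links and of origin-destination pairs. Each $w\in\mathcal W$ has a demand $D_w\ge0$ and a finite nonempty path set $\mathcal K_w$. Put $\delta_{a,k}=1$ if path $k$ contains link $a$, and $\delta_{a,k}=0$ if not. A flow $x_a$ on link $a$ produces the Bureau of Public Roads travel time
$$
T_a(x_a)=t_a^0\left[1+\beta_a\left(\frac{x_a}{R_a}\right)^{n_a}\right],
$$
where $t_a^0,\beta_a,R_a>0$ and $n_a$ is a positive integer. We write $\mathbf T(\mathbf x)=(T_a(x_a))_{a\in\mathcal A}$ and $\mathbf t^0=\mathbf T(0)$. Inequalities and maxima of vectors are taken componentwise.

Fix $\theta>0$. Link travel times $\mathbf t$ determine the path costs, the logit probabilities and the resulting link flows
$$
c_k^w(\mathbf t)=\sum_a\delta_{a,k}t_a,\qquad
p_k^w(\mathbf t)=\frac{e^{-\theta c_k^w(\mathbf t)}}{\sum_{l\in\mathcal K_w}e^{-\theta c_l^w(\mathbf t)}},\qquad
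v_a(\mathbf t)=\sum_w\sum_{k\in\mathcal K_w}\delta_{a,k}D_wp_k^w(\mathbf t)\ge0 .
$$
Link flows $\mathbf x$ and path flows $\mathbf f$ form an SUE if, for all $a,k,w$,
$$
f_k^w=D_wp_k^w(\mathbf T(\mathbf x)),\qquad
\sum_{k\in\mathcal K_w}f_k^w=D_w,\qquad
x_a=\sum_w\sum_{k\in\mathcal K_w}\delta_{a,k}f_k^w. \tag{2.1}
$$
The smooth function
$$
\Phi(\mathbf t)=\frac1\theta\sum_wD_w\ln\sum_{k\in\mathcal K_w}e^{-\theta c_k^w(\mathbf t)}
$$
has gradient $-\mathbf v(\mathbf t)$. In terms of $\Phi$, the objective of the classic nonconvex model is
$$
\hat z(\mathbf x)=\Phi(\mathbf T(\mathbf x))+\sum_a\left(x_aT_a(x_a)-\int_0^{x_a}T_a(\omega)\,d\omega\right). \tag{2.2}
$$

## 3 SUE Convex Programming

The map $\mathbf T$ is a bijection from the nonnegative orthant onto $\Omega=\{\mathbf t\mid\mathbf t\ge\mathbf t^0\}$. Its inverse $\mathbf X$ has the components
$$
X_a(t_a)=R_a\left(\frac{t_a-t_a^0}{\beta_at_a^0}\right)^{1/n_a}.
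$$
The convex model of [15] is
$$
\min_{\mathbf t\in\Omega}\ \hat h(\mathbf t):=\Phi(\mathbf t)+\sum_a\int_{t_a^0}^{t_a}X_a(\nu)\,d\nu. \tag{3.1}
$$
If we set $X_a=0$ below $t_a^0$, then $\hat h$ is continuously differentiable on the whole space, with
$$
g(\mathbf t):=\nabla\hat h(\mathbf t)=\mathbf X(\mathbf t)-\mathbf v(\mathbf t).
$$

**Lemma 3.1.** *The following statements hold.*

(i) *$\hat h(\mathbf t')>\hat h(\mathbf t)+g(\mathbf t)^T(\mathbf t'-\mathbf t)$ for distinct $\mathbf t,\mathbf t'\in\Omega$. That is, $\hat h$ is strictly convex on $\Omega$.*

(ii) *Every level set $\{\mathbf t\in\Omega\mid\hat h(\mathbf t)\le M\}$ is compact.*

(iii) *For each $\mathbf t\in\Omega$, we have $\mathbf t-\alpha g(\mathbf t)\in\Omega$ for all sufficiently small $\alpha>0$.*

*Proof.* (i) By the concavity of the logarithm,
$$
\Phi(\mathbf t')-\Phi(\mathbf t)
=\frac1\theta\sum_wD_w\ln\sum_{k\in\mathcal K_w}p_k^w(\mathbf t)\,e^{-\theta c_k^w(\mathbf t'-\mathbf t)}
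\ge-\mathbf v(\mathbf t)^T(\mathbf t'-\mathbf t). \tag{3.2}
$$
Since $X_a$ is strictly increasing on $[t_a^0,\infty)$, we also have $\int_{t_a}^{t_a'}X_a(\nu)\,d\nu\ge X_a(t_a)(t_a'-t_a)$, strictly if $t_a'\ne t_a$. Adding these inequalities gives (i).

(ii) For $\mathbf r\ge0$, inequality (3.2) gives
$$
\hat h(\mathbf t^0+\mathbf r)\ge\Phi(\mathbf t^0)+\sum_a\left(\varrho_ar_a^{1+1/n_a}-v_a(\mathbf t^0)\,r_a\right)
$$
with constants $\varrho_a>0$. Each summand is bounded below and tends to $+\infty$ with $r_a$. Thus the level sets are bounded, and they are closed by continuity.

(iii) If $t_a=t_a^0$, then $g_a(\mathbf t)=-v_a(\mathbf t)\le0$. The other coordinates stay above their bounds for small $\alpha$. □

**Theorem 3.2.** *Problem (3.1) has a unique minimizer $\mathbf t^*$, and $\mathbf t^*$ is the only zero of $g$ in $\Omega$.*

*Proof.* A minimizer $\mathbf t^*$ exists by Lemma 3.1 (ii). By Lemma 3.1 (iii), for small $\alpha>0$,
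$$
0\le\hat h(\mathbf t^*-\alpha g(\mathbf t^*))-\hat h(\mathbf t^*)=-\alpha\|g(\mathbf t^*)\|^2+o(\alpha),
$$
so $g(\mathbf t^*)=0$. By Lemma 3.1 (i), a zero of $g$ in $\Omega$ has a strictly smaller objective value than every other point of $\Omega$. □

The next result contains the remaining assertions of [15, Theorems 3.3 and 3.4]. The convergence proof does not use it.

**Theorem 3.3.** *Let $\mathbf x^*=\mathbf X(\mathbf t^*)\ge0$ and $(f_k^w)^*=D_wp_k^w(\mathbf t^*)$.*

(i) *$\mathbf x^*$ is a stationary point of $\hat z$, and it is the unique minimizer of $\hat z$ over $\mathbf x\ge0$.*

(ii) *$(\mathbf x^*,\mathbf f^*)$ is an SUE.*

(iii) *If $\mathbf x>0$ is a stationary point of $\hat z$, then $\mathbf T(\mathbf x)=\mathbf t^*>\mathbf t^0$ and $\mathbf x=\mathbf x^*$.*

*Proof.* For $\mathbf x\ge0$, differentiating (2.2) gives
$$
\frac{\partial\hat z}{\partial x_a}(\mathbf x)=T_a'(x_a)\,g_a(\mathbf T(\mathbf x)). \tag{3.3}
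$$
Thus $\hat z$ and $\hat h\circ\mathbf T$ have the same gradient on the nonnegative orthant. They agree at $0$, and hence on the whole orthant. Now (i) follows from Theorem 3.2. So does (iii), since $T_a'(x_a)>0$ in (3.3) when $x_a>0$. For (ii), the first two equations of (2.1) hold by the definition of $\mathbf f^*$, and the third is $g(\mathbf t^*)=0$. □

## 4 Modified Projected Conjugate Gradient Method

Fix $\rho,\sigma\in(0,1)$ and a positive integer $i_{\max}$. A step from $\mathbf t\in\Omega$ with direction $d$ and stepsize $\alpha$ leads to $\mathbf t^+=\max\{\mathbf t+\alpha d,\mathbf t^0\}$. It passes the Armijo test if
$$
\hat h(\mathbf t^+)\le\hat h(\mathbf t)+\sigma g(\mathbf t)^T(\mathbf t^+-\mathbf t). \tag{4.1}
$$
At an iterate $\mathbf t^{(n)}$ with $n>1$, write $g=g(\mathbf t^{(n)})$ and let $d_-$ be the direction of the preceding step. The conjugate gradient direction of [4, 15] is
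$$
d=-g+\zeta d_-+\tau u,\qquad
\zeta=\frac{g^Tu}{d_-^Tu}-\frac{2\|u\|^2\,g^Td_-}{(d_-^Tu)^2},\qquad
\tau=\frac{g^Td_-}{d_-^Tu}, \tag{4.2}
$$
where
$$
u=y+\max\left\{0,-\frac{s^Ty}{\|s\|^2}\right\}s,\qquad
y=g-g(\mathbf t^{(n-1)}),\qquad s=\mathbf t^{(n)}-\mathbf t^{(n-1)}.
$$
Since $\zeta\,g^Td_-=\tau g^Tu-2\tau^2\|u\|^2$, completing the square yields the descent inequality of [4, Lemma 2.2]:
$$
g^Td=-\tfrac12\|g\|^2-\tfrac12\|g-2\tau u\|^2\le-\tfrac12\|g\|^2. \tag{4.3}
$$

The method uses two kinds of steps.

- A *projected gradient (PG) step* takes $d=-g(\mathbf t)$ and the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ that passes (4.1).
- A *projected conjugate gradient (PCG) step* takes $d$ from (4.2) and the largest $\alpha\in\{1,\rho,\dots,\rho^{i_{\max}}\}$ that passes (4.1). The attempt fails if there is no such $\alpha$.

**Algorithm 4.1.** The mPCG method [15, Algorithm 4.1] with tolerance $\epsilon=0$

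**Data:** Choose $\mathbf t^{(1)}\in\Omega$ and let $n=1$.

**Step 1.** Stop if $g(\mathbf t^{(n)})=0$.

**Step 2.** If $n>1$, attempt a PCG step from $\mathbf t^{(n)}$. If $n=1$ or the attempt fails, take a PG step. Call the new point $\mathbf t^{(n+1)}$ and increase $n$ by one.

**Step 3.** If $t_a^{(n)}=t_a^0$ for some $a$, take a PG step to $\mathbf t^{(n+1)}$ and increase $n$ by one. Go to Step 1.

The wording in [15] can also be read as repeating Step 3 as long as a bound is active. Our proof covers both readings. We count a zero denominator in the computation of (4.2) as a failed attempt, which changes no run in which the formulas of [15] are defined.

Call a step *regular* if it is a PG step, or a PCG step with $\mathbf t^+=\mathbf t+\alpha d$.

**Lemma 4.2.** *Let $\bar{\mathbf t}\in\Omega$ and $\bar{\mathbf t}\ne\mathbf t^*$. There are $\kappa>0$ and a neighborhood $U$ of $\bar{\mathbf t}$ in $\Omega$ such that, from every $\mathbf t\in U$, the PG step exists and every regular step decreases $\hat h$ by at least $\kappa$.*

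*Proof.* For $d=-g(\mathbf t)$, the test (4.1) asks for a decrease of at least $\sigma q(\mathbf t,\alpha)$, where
$$
q(\mathbf t,\alpha)=\sum_a g_a(\mathbf t)\min\{\alpha g_a(\mathbf t),\,t_a-t_a^0\}.
$$
The term of link $a$ equals $\alpha g_a^2$ if $g_a\le0$, and $\min\{\alpha g_a^2,\,g_a\cdot(t_a-t_a^0)\}$ otherwise. Hence $q$ is nondecreasing in $\alpha$.

By Theorem 3.2, $\bar g:=g(\bar{\mathbf t})\ne0$. By Lemma 3.1 (iii), the projection does not move $\bar{\mathbf t}-\alpha\bar g$ when $\alpha>0$ is small. For such $\alpha$ we have $q(\bar{\mathbf t},\alpha)=\alpha\|\bar g\|^2$, while the actual decrease is $\alpha\|\bar g\|^2+o(\alpha)$. Since $\sigma<1$, we can fix first $\gamma\in\{1,\rho,\rho^2,\dots\}$ and then $\kappa>0$ such that
$$
\hat h(\mathbf t)-\hat h\big(\max\{\mathbf t-\gamma g(\mathbf t),\mathbf t^0\}\big)>\sigma q(\mathbf t,\gamma)>\kappa,
\qquad
\tfrac12\sigma\rho^{i_{\max}}\|g(\mathbf t)\|^2>\kappa \tag{4.4}
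$$
hold at $\mathbf t=\bar{\mathbf t}$. All the terms are continuous in $\mathbf t$, so (4.4) holds on a neighborhood $U$ of $\bar{\mathbf t}$ in $\Omega$.

Let $\mathbf t\in U$. By (4.4), the stepsize $\gamma$ passes the test along $-g(\mathbf t)$. Thus the PG step exists, has $\alpha\ge\gamma$, and decreases $\hat h$ by at least $\sigma q(\mathbf t,\alpha)\ge\sigma q(\mathbf t,\gamma)>\kappa$. By (4.1) and (4.3), a regular PCG step decreases $\hat h$ by at least $-\sigma\alpha\,g(\mathbf t)^Td\ge\frac12\sigma\rho^{i_{\max}}\|g(\mathbf t)\|^2>\kappa$. □

We now obtain the main theorem of [15].

**Theorem 4.3.** *For every $\mathbf t^{(1)}\in\Omega$, Algorithm 4.1 is well defined. It either stops at the unique minimizer $\mathbf t^*$ of (3.1) or generates an infinite sequence that converges to $\mathbf t^*$.*

*Proof.* The PG step exists at every feasible $\mathbf t\ne\mathbf t^*$ by Lemma 4.2, and at $\mathbf t^*$ the stepsize $1$ passes (4.1). By Theorem 3.2, the algorithm can stop only at $\mathbf t^*$. Suppose that it does not stop.

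By (4.1) and Lemma 3.1 (i), every step satisfies
$$
\hat h(\mathbf t^+)-\hat h(\mathbf t)\le\sigma g(\mathbf t)^T(\mathbf t^+-\mathbf t)\le\sigma\big(\hat h(\mathbf t^+)-\hat h(\mathbf t)\big).
$$
As $\sigma<1$, the values $\hat h(\mathbf t^{(n)})$ are nonincreasing, and the iterates stay in a compact level set.

A step that is not regular ends on the boundary of $\Omega$, so Step 3 follows it with a PG step. Hence there are infinitely many regular steps. Let $\bar{\mathbf t}$ be the limit of a subsequence of their starting points. If $\bar{\mathbf t}\ne\mathbf t^*$, then by Lemma 4.2 infinitely many steps decrease $\hat h$ by at least $\kappa$, which is impossible because $\hat h\ge\hat h(\mathbf t^*)$ on $\Omega$. Thus $\bar{\mathbf t}=\mathbf t^*$, and by monotonicity $\hat h(\mathbf t^{(n)})\to\hat h(\mathbf t^*)$. Every accumulation point of the bounded sequence $\{\mathbf t^{(n)}\}$ is therefore a minimizer, and so equals $\mathbf t^*$. □

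**Remark 4.4.** By continuity, the link flows $\mathbf X(\mathbf t^{(n)})$ and the path flows $D_wp_k^w(\mathbf t^{(n)})$ converge to the SUE of Theorem 3.3. We have not assumed $\mathbf t^*>\mathbf t^0$, so links with zero equilibrium flow are allowed.

**Remark 4.5.** The main saving over [15] is that (4.4) replaces [3, Theorems 2.3 and 2.4]. Those theorems treat general closed convex sets. Their proofs compare the accepted stepsize with a rejected one, using the variational inequality of the projection $P$, a uniform estimate of the linearization error, and the lemma of Gafni and Bertsekas [8] that $\|P(\mathbf t+\alpha d)-\mathbf t\|/\alpha$ is nonincreasing in $\alpha$. Lemma 4.2 needs only a first-order expansion at one point and the explicit formula for $q$. The case distinction on the number of PG steps also disappears, as do the Hessian and the KKT conditions used in [15] to analyze (3.1).
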